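\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\ds}{\delta^\star}
\newcommand{\Hmax}{H_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Maximum Entropy of Non-Adaptive Group Tests\\ at Prevalence at Least $0.29$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ items is defective independently with probability $\delta$, and $t$ noiseless group tests are chosen non-adaptively. How much information can the outcomes carry? Agarwal, Jaggi and Mazumdar derived impossibility results from upper bounds on this quantity. We determine it exactly, for all $n$ and $t$ and with no restriction on the pools, whenever $\delta\ge0.29$. The case not covered by simple bounds is $n/2<t<n$ and $\delta<(3-\sqrt5)/2$. In that case, for $\delta\ge0.29$, we also find all optimal designs. They consist of disjoint single items and pairs when $\delta>1-1/\sqrt2\approx0.2929$. Below this value they contain as many paths of two overlapping pairs as possible. For every $\delta\in(0,1)$ we further show that (i) when $n/2<t<n$, disjoint pools can be optimal if and only if $\delta\ge1-1/\sqrt2$; and (ii) when $t<n$ and pools have at most two items, the maximum is attained by paths of nearly equal length together with individual tests. As a consequence we obtain the exact number of tests per item needed for list recovery at $\delta\ge0.29$.
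\end{abstract}

\section{Introduction}

When there are too few measurements to recover a signal, it is natural to ask how much can still be learned about it. For linear measurements over a finite field this is a source coding question with a classical answer. For non-linear measurements the answer depends on how the measurements overlap, and finding it is an extremal problem.

We study this problem for Group Testing. A test is applied to a pool of items, and it is positive exactly when the pool contains a defective item. Among the many versions of the model (see the survey \cite{AJS}), we take the following one.
\begin{enumerate}
\item {\bf Adaptivity:} All $t$ pools are fixed before any outcome is seen.
\item {\bf Statistics of the items:} The $n$ items are defective independently, each with a constant probability $\delta$, the \emph{prevalence}.
\item {\bf Figure of merit:} A design is judged by the mutual information between the vector $\bX$ of item states and the vector $\bY$ of outcomes. The tests are noiseless, so this is the joint entropy $H(\bY)$. We write $\Hmax(n,t)$ for its maximum over all designs.
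\end{enumerate}

The counting bound rests on the estimate $\Hmax(n,t)\le t$. Agarwal, Jaggi and Mazumdar \cite{AJM} pointed out two reasons why this estimate is loose at constant prevalence. First, pool sizes are integers, so a test can seldom be unbiased. Writing $h_k=H((1-\delta)^k)$ for the entropy of a test on $k$ items, their \emph{quantization bound} is $\Hmax(n,t)\le t\max_kh_k$. For $\delta\ge\ds=(3-\sqrt5)/2\approx0.382$ the maximum is $h_1$, and individual testing is optimal. Second, pools that overlap have correlated outcomes. They estimated this effect with the Madiman--Tetali inequalities \cite{MT}, concluded that exact recovery needs $n-o(n)$ tests for $\delta\gtrsim0.347$, and suggested that their entropy bounds could be improved considerably.

Later work settled the question of exact recovery by another route. Aldridge \cite{Ald} proved that, at every constant prevalence, fewer than $n$ tests leave an error probability bounded away from zero. His argument looks for \emph{disguised} items, all of whose tests contain some other defective. It was developed in \cite{CGHL,BPS} into sharp results for sparser regimes. The argument does give a lower bound on the lost information $H(\bX|\bY)$ (Lemma~\ref{lem:disguise} below), but that bound is not tight even for one test on two items. At $\delta=0.3$ it gives $0.53$ bits, while the loss is $0.76$ bits. Mutual information has been used as a practical design criterion \cite{Bloom}, and Koliander and Pichler \cite{KP} pose the problem of characterizing distortion-rate functions for group testing. We know of no earlier determination of $\Hmax(n,t)$, even to first order in $n$, at a fixed prevalence and a ratio $t/n<1$ where the quantization bound is not tight. Table~\ref{tab} shows the values obtained here.

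\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Prevalence & $t\le n/2$ & $n/2<t<n$\\ \hline
$\delta\ge\ds$ & $th_1$ \ \cite{AJM} & $th_1$ \ \cite{AJM}\\ \hline
$1-1/\sqrt2\le\delta<\ds$ & $th_2$ \ \cite{AJM} & $(2t-n)h_1+(n-t)h_2$\\ \hline
$0.29\le\delta<1-1/\sqrt2$ & $th_2$ \ \cite{AJM} & $(2t-n)h_1+(n-t)h_2+\eta\min\{2t-n,\,n-t\}$\\ \hline
\end{tabular}
\caption{Exact values of $\Hmax(n,t)$. The entries marked \cite{AJM} are cases where disjoint pools meet the quantization bound. The other two are Theorem~\ref{thm:main}. The number $\eta=\eta(\delta)$ is defined in \eqref{eq:eta}.}
\label{tab}
\end{table}

\subsection{Our Contributions and Techniques}

We first solve the problem at every prevalence when pools have at most two items (Theorem~\ref{thm:pairs}). The pairs then form a graph, and the proof shows that a tree with three leaves loses at least as much information as a path with two edges.

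Our main result, Theorem~\ref{thm:main}, allows arbitrary pools and assumes $\delta\ge0.29$. It gives $\Hmax(n,t)$ for all $n$ and $t$. On this range, which contains the range $\delta\gtrsim0.347$ of the corollaries of \cite{AJM}, it is the best possible bound on the joint entropy. The optimal design changes at
\[
\delta_0=1-1/\sqrt2 ,
\]
the prevalence at which a test on two items is unbiased. For $n/2<t<n$, this is exactly the prevalence below which overlapping pools become necessary (Corollary~\ref{cor:disjoint}). The interval $[\delta_0,\ds]$ also occurs in adaptive testing: Yao and Hwang \cite{YH} showed that pairwise testing is the optimal nested algorithm there. We do not use their result.

To prove the main theorem we give each item a price $a$ and each test a price $b$, and show by induction that $H(\bY)\le an+bt$. There are three steps.
\begin{enumerate}
\item {\bf Deleting a test.} If a test adds fewer than $b$ bits to the others, we delete it. This removes large pools and most ways of overlapping a pair.
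\item {\bf Revealing an item.} If an item lies in many tests, we condition on its state. With probability $\delta$ all these tests become constant, and their price is refunded. The cost of revealing the item is estimated by the disguise argument of \cite{Ald}.
\item {\bf Averaging two chain rules.} In the designs that remain, we expose the pairs first, and then the other tests in a fixed order or in its reverse.
\end{enumerate}
The last step keeps the conditioning on earlier tests, which \cite{AJM} identified as a likely source of improvement. The proof needs a few inequalities in the single variable $\delta$. They are proved in the Appendix and can be checked with a calculator.

Section~\ref{sec:results} contains the results and proofs. In Section~\ref{sec:discussion} we apply them to list recovery and to the adaptivity gap. We also compare them with the bounds of \cite{AJM}, one of which turns out to need correction.

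\section{Exact Entropy Bounds for Nonadaptive Group Testing}\label{sec:results}

\subsection{Notation and Model}

Entropies are in bits, and $H(x)$ for $x\in[0,1]$ is the binary entropy function. We write $x_+=\max\{x,0\}$. The item states $\bX=(X_1,\dots,X_n)$ are i.i.d.\ $\mathrm{Bernoulli}(\delta)$ with $0<\delta<1$. Put
\[
q=1-\delta,\qquad h_k=H(q^k),\qquad s=1-q^2,\qquad \theta=\frac q{1+q}.
\]
A test on two items is positive with probability $s$. Given that it is positive, a specified one of its items is non-defective with probability $\theta$.

For $R\subseteq[n]$ let $Y(R)=\bigvee_{i\in R}X_i$. A \emph{design} is a list of pools $R_1,\dots,R_t\subseteq[n]$, the rows of the testing matrix. Empty and repeated pools are allowed. The outcomes are $Y_l=Y(R_l)$, and $\bY=(Y_1,\dots,Y_t)$. The vectors $\bX_{-i}$ and $\bY_{-l}$ omit one coordinate. The \emph{degree} $d_i$ of item $i$ is the number of tests that contain it.

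The \emph{components} of a design are those of its item--test incidence graph, so an untested item or an empty test is a component. Both $H(\bY)$ and $H(\bX|\bY)=nh_1-H(\bY)$ are additive over components.

A test is a \emph{single}, a \emph{pair} or a \emph{triple} if it has one, two or three items. A \emph{cherry} consists of two pairs $\{u,v\}$ and $\{u,w\}$ with $v\ne w$. Its \emph{center} is $u$ and its \emph{ends} are $v$ and $w$. A \emph{block} is a connected design consisting of one single, one pair or one cherry.

\subsection{Simple Bounds}

Subadditivity gives the quantization bound, and $\bY$ is a function of $\bX$. Hence
\begin{equation}\label{eq:simple}
\Hmax(n,t)\le\min\Big\{t\max_kh_k,\ nh_1\Big\}.
\end{equation}
Since $q^{k+1}<q^k$, we have $h_{k+1}>h_k$ if and only if $q^k+q^{k+1}>1$. So $\max_kh_k=h_1$ for $\delta\ge\ds$. For $0.29\le\delta<\ds$ we have $h_1<h_2$ and $h_2>h_3>h_4>\cdots$.

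Next consider the tests $Z_j=X_j\vee X_{j+1}$ along an infinite path, and let
\[
u_j=H(Z_j\mid Z_1,\dots,Z_{j-1}).
\]
The sequence $(Z_j)$ is stationary, so $u_1\ge u_2\ge\cdots$. A path with $m$ pairs has entropy $u_1+\dots+u_m$. The first two terms are
\[
u_1=h_2,\qquad u_2=q^2h_1+sH(q\theta).
\]
A cherry uses the same numbers of items and tests as a disjoint pair and single. Its entropy exceeds theirs by $u_2-h_1=s\,(H(q\theta)-h_1)$. For $\delta\le1/2$ this has the sign of $q\theta-\delta=(2q^2-1)/(1+q)$, because $q\theta<1/2$. It therefore has the sign of $\delta_0-\delta$. We define
\begin{equation}\label{eq:eta}
\eta=(u_2-h_1)_+=(1-q^2)\Big(H\Big(\frac{q^2}{1+q}\Big)-H(\delta)\Big)_+ .
\end{equation}

Let $n/2\le t\le n$. A design whose components are all blocks, and which has $z$ cherries, has $2t-n-z$ singles and $n-t-z$ further pairs. Every integer $z$ with $0\le z\le\min\{2t-n,n-t\}$ is possible, and the entropy is
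\begin{equation}\label{eq:blocks}
(2t-n)h_1+(n-t)h_2+z\,(u_2-h_1).
\end{equation}

We need two elementary lemmas. The first is the disguise argument of \cite{Ald}, written for entropy.

\begin{lemma}\label{lem:disguise}
In every design, $H(\bX|\bY)\ge\sum_iH(X_i|\bY,\bX_{-i})$, and
\[
H(X_i|\bY)\ \ge\ H(X_i|\bY,\bX_{-i})\ \ge\ h_1\prod_{l:\,i\in R_l}\big(1-q^{|R_l|-1}\big).
\]
\end{lemma}
\begin{proof}
The first two inequalities follow from the chain rule and the fact that conditioning does not increase entropy. For the third, consider the event that every test containing $i$ contains a defective other than $i$. It is determined by $\bX_{-i}$, and on it $\bY$ does not depend on $X_i$. It is an intersection of increasing events of independent bits. By Harris' inequality \cite{Harris} (see also \cite[Lemma 4]{AJM}), its probability is at least the product of their probabilities.
\end{proof}

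\begin{lemma}\label{lem:overlap}
Let $R$ and $R'$ be intersecting pools with $|R|=k$ and $|R'|\le4$. Then
\[
I\big(Y(R);Y(R')\big)\ge q^{2k-6}\gamma,\qquad\text{where}\quad\gamma=\frac2{\ln2}\cdot\frac{\delta^2q^8}{1-q^4}.
\]
\end{lemma}
\begin{proof}
Write $Y,Y'$ for the two outcomes and $k'=|R'|$. By Pinsker's inequality, and since $Y'$ is binary,
\[
I(Y;Y')\ge\frac2{\ln2}\Var\big(\mathbb E[Y|Y']\big)=\frac2{\ln2}\cdot\frac{\Cov(Y,Y')^2}{\Var(Y')}.
\]
Here $\Cov(Y,Y')=q^{|R\cup R'|}-q^{k+k'}\ge\delta q^{k+k'-1}$ and $\Var(Y')=q^{k'}(1-q^{k'})$. So the last fraction is at least $\delta^2q^{2k-2}\cdot q^{k'}/(1-q^{k'})$, which is smallest at $k'=4$.
\end{proof}

\subsection{Testing Matrix with Row Weight at Most Two}

\begin{theorem}\label{thm:pairs}
Let $0<\delta<1$ and $t<n$. Among designs whose pools have at most two items, the maximum of $H(\bY)$ is
\[
\sum_{l=1}^t\max\big\{h_1,\ u_{\lceil l/(n-t)\rceil}\big\}.
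\]
It is attained by $n-t$ disjoint paths whose lengths differ by at most one, with all other items tested individually. (A path of length zero is an untested item.)
\end{theorem}

\begin{proof}
For a tree $G$ with $m$ edges, regarded as a design, let $L(G)=H(\bX|\bY)=(m+1)h_1-H(\bY)$. We first show that
\begin{equation}\label{eq:tree}
h_1-L(G)\le\sum_{j=1}^m(u_j-h_1)_+ .
\end{equation}
For a path the left side equals $\sum_{j\le m}(u_j-h_1)$. Any other tree has $m\ge3$ and at least three leaves, so $L(G)\ge3\delta h_1$ by Lemma~\ref{lem:disguise}. As \eqref{eq:tree} holds for the cherry, it suffices to prove that $L(\text{cherry})\le3\delta h_1$.

Put $x=q\delta$. The center of a cherry is known to be non-defective unless both tests are positive. That event has probability $\delta(1+x)$, and given it the center is defective with probability $1/(1+x)$. The ends are determined by $\bY$ if the center is non-defective, and are independent of $\bY$ otherwise. Hence
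\[
L(\text{cherry})=\delta\big[(1+x)\log_2(1+x)-x\log_2x\big]+2\delta h_1 .
\]
The bracket is at most $h_1$. Indeed, using $-\ln(1-y)\ge y+y^2/2$,
\[
h_1\ln2+x\ln x=\delta^2\ln\frac1\delta+q^2\ln\frac1q
\ge\delta^2\Big(q+\frac{q^2}2\Big)+q^2\Big(\delta+\frac{\delta^2}2\Big)=x+x^2,
\]
and $x+x^2\ge(1+x)\ln(1+x)$. This proves \eqref{eq:tree}.

Now take any design with pools of at most two items, and let $r=n-t$. In each component the number of items exceeds the number of tests by at most one, with equality only for a tree of pairs. So we can choose $r$ tree components $G_1,\dots,G_r$, with $m_1,\dots,m_r$ edges. Then
\[
H(\bY)\le nh_1-\sum_{c=1}^rL(G_c)\le th_1+\sum_{c=1}^r\sum_{j=1}^{m_c}(u_j-h_1)_+ .
\]
The double sum has at most $t$ terms, and each index $j$ occurs at most $r$ times. Since $u_j$ is non-increasing, it is at most $\sum_{l\le t}(u_{\lceil l/r\rceil}-h_1)_+$. This is the claimed upper bound.

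To attain it, let $t'$ be the number of $l\le t$ with $u_{\lceil l/r\rceil}>h_1$. Spread $t'$ edges as evenly as possible over $r$ disjoint paths. These use $r+t'$ items, and the other $t-t'$ items are tested individually.
\end{proof}

\subsection{Upper Bound via Prices}\label{sec:prices}

Throughout this subsection $0.29\le\delta<\ds$, and $(a,b)$ is either of the two pairs
\begin{equation}\label{eq:prices}
(h_2-h_1-\eta,\ \ 2h_1-h_2+2\eta),\qquad(h_2-h_1+\eta,\ \ 2h_1-h_2-\eta).
\end{equation}
They coincide for $\delta\ge\delta_0$. Each of them pays for all three blocks:
\begin{equation}\label{eq:pay}
a+b\ge h_1,\qquad2a+b\ge h_2,\qquad3a+2b\ge h_2+u_2 .
\end{equation}

\begin{theorem}\label{thm:prices}
Let $0.29\le\delta<\ds$ and let $(a,b)$ be as in \eqref{eq:prices}. Every design with $n$ items and $t$ tests satisfies
\[
H(\bY)\le an+bt .
\]
The inequality is strict unless every component is a block.
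\end{theorem}

One local configuration will occur repeatedly. Suppose a pool of size $k$ is met by $j$ mutually disjoint pairs, each in exactly one item. Given the outcomes of these pairs, the items of the pool are still independent. An item in a negative pair is non-defective, and an item in a positive pair is non-defective with probability $\theta$. So the conditional entropy of the outcome of the pool is
\begin{equation}\label{eq:Phi}
\Phi(k,j)=\sum_{i=0}^j\binom jis^i(1-s)^{j-i}\,H\big(q^{k-j}\theta^i\big).
\end{equation}
The following lemma collects all the numerical facts that we use. It is proved in the Appendix.

\begin{lemma}\label{lem:num}
For $0.29\le\delta<\ds$ and $(a,b)$ as in \eqref{eq:prices}:
\begin{enumerate}[(i)]
\item $0<a<0.135$ and $b>0.734$.
\item Each of $h_5$, \ $q^2$, \ $1-2\delta q^2$, \ $\Phi(2,2)$, \ $\Phi(3,3)$ and $\Phi(4,3)$ is less than $b$.
\item $(1-d\delta)\,b<s^dh_1$ for every integer $d\ge3$.
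\item $h_4<h_1$, \ $\Phi(3,2)<h_1-a/2$, \ and \ $\Phi(3,1)<(h_1+h_2)/2$.
\item $\Phi(3,1)-\gamma/2<h_1$ \ and \ $h_3-\gamma/2<(h_1+h_2)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
We use induction on $n+t$. Both sides are additive over components. Blocks satisfy the inequality by \eqref{eq:pay}. An untested item or an empty test satisfies it strictly, since $a,b>0$. So take a connected design of none of these kinds. We must show that $H(\bY)<an+bt$.

\medskip\noindent\emph{Step 1: Deleting a test.}
If $H(Y_l|\bY_{-l})<b$ for some $l$, the induction hypothesis for $\bY_{-l}$ finishes the proof. So assume that
\begin{equation}\label{eq:irred}
H(Y_l|\bY_{-l})\ge b\qquad\text{for all }l .
\end{equation}
By Lemma~\ref{lem:num}(ii), this has three consequences.
\begin{itemize}
\item Every pool has at most four items, since $h_k\le h_5<b$ for $k\ge5$.
\item No test contains both items of another test that is a pair. Such a test would be positive whenever the pair is, so its conditional entropy would be at most $q^2$.
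\item No test contains both ends of a cherry. Such a test would be positive whenever the two outcomes of the cherry differ. They differ with probability $2\delta q^2$, so its conditional entropy would be at most $1-2\delta q^2$.
\end{itemize}
Now let test $l$ have size $k$, and suppose that $j$ of its items each lie in a pair other than test $l$. Choose one such pair for each of them. By the second point, each chosen pair meets $R_l$ in exactly one item. By the third, the chosen pairs are disjoint. Therefore
\begin{equation}\label{eq:probe}
H(Y_l\mid\text{outcomes of the $j$ chosen pairs})=\Phi(k,j).
\end{equation}

Call an item \emph{paired} if it lies in a pair, and \emph{free} otherwise. Call a test \emph{large} if it has three or four items. Since $\Phi(2,2)$, $\Phi(3,3)$ and $\Phi(4,3)$ are less than $b$, \eqref{eq:irred} and \eqref{eq:probe} give:
\begin{enumerate}[(A)]
\item The pairs are distinct, and each has an item that lies in no other pair. So the pairs form vertex-disjoint stars.
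\item Every large test has at most two paired items.
\end{enumerate}

\medskip\noindent\emph{Step 2: Revealing an item.}
Given $X_i$, the outcomes are those of a design on the other $n-1$ items. If $X_i=1$, the $d_i$ tests containing $i$ are constant and can be dropped.

Suppose some test is the single $\{i\}$. The design is connected and is not a block, so $d_i\ge2$. The single can be dropped for either value of $X_i$. By induction and \eqref{eq:pay},
\[
H(\bY)\le h_1+a(n-1)+b\big(t-1-\delta(d_i-1)\big)<an+bt .
\]
So assume that there are no singles. Then every test containing a free item is large.

Suppose a free item $i$ has degree $d\ge3$. Lemma~\ref{lem:disguise} gives $I(X_i;\bY)\le h_1-s^dh_1$. By induction and $h_1\le a+b$,
\begin{align*}
H(\bY)=I(X_i;\bY)+H(\bY|X_i)&\le h_1-s^dh_1+a(n-1)+b(t-\delta d)\\
&\le an+bt+(1-d\delta)b-s^dh_1 .
\end{align*}
This is less than $an+bt$ by Lemma~\ref{lem:num}(iii). So we may assume:
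\begin{enumerate}[(A)]\setcounter{enumi}{2}
\item Every test is a pair or is large, and every free item has degree $1$ or $2$.
\end{enumerate}

\medskip\noindent\emph{Step 3: Averaging two chain rules.}
We first pay for the pairs. A star with $m$ pairs has $m+1$ items, and we claim that its entropy is at most $(m+1)a+mb$, strictly so if $m\ge3$. For $m\le2$ this is \eqref{eq:pay}. For $m\ge3$, condition on the first two pairs and consider any other pair of the star. If one of the first two is negative, the center is non-defective and the other pair has entropy $h_1$. If both are positive, the other pair is negative with probability $q^2\delta/(1+q\delta)<\delta$, so its entropy is less than $h_1$. Each further pair thus adds less than $h_1\le a+b$, which proves the claim.

If there are no large tests, the design is one star with $m\ge3$, and we are done. Assume from now on that there is a large test. By (A) and the claim, the vector $\bY_{\rm pairs}$ of outcomes of all pairs satisfies
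\begin{equation}\label{eq:pairs}
H(\bY_{\rm pairs})\le a\cdot\#\{\text{paired items}\}+b\cdot\#\{\text{pairs}\}.
\end{equation}

Fix an order of the large tests. For a large test $l$, take the entropy of $Y_l$ given $\bY_{\rm pairs}$ and the earlier large tests. Do the same for the reverse order, and let $c_l$ be the average of the two values. Also let $w_l$ be the sum of $1/d_i$ over the free items $i\in R_l$. Summing over the large tests,
\[
H(\bY)=H(\bY_{\rm pairs})+\sum_lc_l,\qquad\sum_lw_l=\#\{\text{free items}\}.
\]
In view of \eqref{eq:pairs}, it remains to prove that
\begin{equation}\label{eq:goal}
c_l<b+aw_l\qquad\text{for every large test }l .
\end{equation}
By (C), each free item of $R_l$ contributes $1/2$ or $1$ to $w_l$. By \eqref{eq:pay},
\[
b+\tfrac12a\ge h_1-\tfrac12a,\qquad b+a\ge h_1,\qquad b+\tfrac32a\ge\tfrac12(h_1+h_2),\qquad b+2a\ge h_2 .
\]
By (B) there are four cases. In each we use Lemma~\ref{lem:num}(iv) and (v).

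\emph{Four items.} At least two are free, so $w_l\ge1$. Also $c_l\le h_4<h_1$.

\emph{A triple with two paired items.} Here $w_l\ge1/2$, and $c_l\le\Phi(3,2)<h_1-a/2$ by \eqref{eq:probe}.

\emph{A triple with one paired item.} Let $P$ be a pair containing that item. If $w_l\ge3/2$, then $c_l\le\Phi(3,1)<(h_1+h_2)/2$ suffices. Otherwise $w_l=1$, and $R_l$ shares a free item with another large test $l'$. Given $Y(P)=0$, the two tests act on the intersecting pools $R_l\setminus P$ and $R_{l'}\setminus P$, the first of which has two items. By Lemma~\ref{lem:overlap},
\[
I\big(Y_l;Y_{l'}\mid Y(P)\big)\ge q^2\cdot q^{-2}\gamma=\gamma .
\]
Test $l'$ precedes test $l$ in one of the two orders. Hence $c_l\le\Phi(3,1)-\gamma/2<h_1$.

\emph{A triple with no paired item.} If $w_l\ge2$, then $c_l\le h_3<h_2$ suffices. Otherwise $w_l=3/2$, and $R_l$ meets another large test $l'$. Lemma~\ref{lem:overlap} gives $I(Y_l;Y_{l'})\ge\gamma$. Hence $c_l\le h_3-\gamma/2<(h_1+h_2)/2$.

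This proves \eqref{eq:goal} and the theorem.
\end{proof}

\subsection{General Testing Matrix}

We can now prove the main result.

\begin{theorem}\label{thm:main}
If $\delta\ge\ds$, then $\Hmax(n,t)=\min\{n,t\}\,h_1$. If $0.29\le\delta<\ds$, then
\[
\Hmax(n,t)=\begin{cases}
th_2,&t\le n/2,\\
(2t-n)h_1+(n-t)h_2+\eta\min\{2t-n,\,n-t\},&n/2\le t\le n,\\
nh_1,&t\ge n.
\end{cases}
\]
Moreover, for $0.29\le\delta<\ds$ and $n/2\le t\le n$, every component of an optimal design is a block. If in addition $\delta\ne\delta_0$, the optimal design is unique up to relabeling. It has no cherries if $\delta>\delta_0$, and $\min\{2t-n,n-t\}$ cherries if $\delta<\delta_0$.
\end{theorem}
\begin{proof}
If $\delta\ge\ds$, or $t\le n/2$, or $t\ge n$, then disjoint singles or disjoint pairs attain \eqref{eq:simple}. In the remaining case, the two choices in \eqref{eq:prices} make $an+bt$ equal to $(2t-n)h_1+(n-t)h_2$ plus $\eta(2t-n)$ and $\eta(n-t)$, respectively. So Theorem~\ref{thm:prices} gives the upper bound, and \eqref{eq:blocks} shows that it is attained. An optimal design gives equality in Theorem~\ref{thm:prices} for one of the two choices, so its components are blocks. The number of cherries is then read off from \eqref{eq:blocks}, since $u_2-h_1$ has the sign of $\delta_0-\delta$.
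\end{proof}

The threshold $\delta_0$ keeps its meaning without the assumption $\delta\ge0.29$.

\begin{corollary}\label{cor:disjoint}
Let $0<\delta<1$ and $n/2<t<n$. Some design with pairwise disjoint pools attains $\Hmax(n,t)$ if and only if $\delta\ge1-1/\sqrt2$.
\end{corollary}
\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:main}. Let $\delta<\delta_0$, and take a design with disjoint pools. If all pools have at most one item, then some item is untested. Adding it to a pool increases the entropy, as $0<h_1<h_2$.

Otherwise there is a pool $R$ with $k\ge2$ items. Pick $v\in R$. Since $t>n/2$, some pool has at most one item. If that pool is empty, replacing it by $\{v\}$ increases the entropy. If it is $\{w\}$, replace it by $\{v,w\}$. Its entropy given the other tests changes from $h_1$ to
\[
q^kh_1+(1-q^k)H(q\theta_k),\qquad\text{where }\theta_k=1-\frac\delta{1-q^k}\in[\theta,1).
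\]
As $\delta<q\theta\le q\theta_k<q$, we have $H(q\theta_k)>h_1$, and the entropy increases again.
\end{proof}

\section{Discussion and Comparison}\label{sec:discussion}

\paragraph{The cost of saving a test.}
The second choice in \eqref{eq:prices} has $a+b=h_1$. For $0.29\le\delta<\ds$, Theorem~\ref{thm:prices} therefore says that every design satisfies
\[
H(\bX|\bY)\ge(2h_1-h_2-\eta)(n-t).
\]
Each test saved relative to individual testing loses at least $2h_1-h_2-\eta>0.734$ bits. The constant is attained by a pair if $\delta\ge\delta_0$, and by a cherry otherwise.

\paragraph{List recovery.}
Suppose the decoder outputs a list of at most $2^{\lambda n}$ vectors, which must contain $\bX$ with probability tending to one as $n\to\infty$. Let $\tau(\lambda)$ be the infimum of the ratios $t/n$ at which a non-adaptive design makes this possible. For $\delta\ge0.29$, Theorem~\ref{thm:main} has the form $\Hmax(n,t)=nE_\delta(t/n)$, where $E_\delta$ is piecewise linear and strictly increasing on $[0,1]$.

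\begin{corollary}\label{cor:list}
For $\delta\ge0.29$ and $0\le\lambda\le h_1$, $\tau(\lambda)$ is the solution $T\in[0,1]$ of $E_\delta(T)=h_1-\lambda$. In particular, for $\delta_0\le\delta<\ds$ and $\lambda\le h_1-h_2/2$,
\[
\tau(\lambda)=1-\frac\lambda{2h_1-h_2}.
\]
\end{corollary}
\begin{proof}
Fano's inequality for lists gives $H(\bX|\bY)\le\lambda n+o(n)$, which proves the lower bound. For $\lambda=0$, individual testing matches it. For $\lambda>0$, fix a ratio $t/n\le1$ with $E_\delta(t/n)>h_1-\lambda$ and use the optimal design above. List all $\boldsymbol x$ with posterior probability $P(\boldsymbol x|\bY)\ge2^{-\lambda n}$. The components have at most three items, so $-\log_2P(\bX|\bY)$ is a sum of independent bounded terms. Its mean is $n(h_1-E_\delta(t/n))$, so it is at most $\lambda n$ with probability tending to one.
\end{proof}

\paragraph{The adaptivity gap.}
The gap found in \cite{AJM} concerns exact recovery. Corollary~\ref{cor:list} extends it to every budget between $n/2$ and $n$, for $\delta_0\le\delta<\ds$. Start by testing $n/2$ disjoint pairs. Ungar's adaptive procedure \cite{Ungar} tests the first item of a positive pair, and tests the second only if the first is defective. It resolves a pair with $2-q-q^2<1$ further tests on average. The optimal non-adaptive design spends one further test on each pair that it resolves. Resolving the same fraction of the pairs leaves the same uncertainty in both cases. So for $0\le\lambda<h_1-h_2/2$, adaptive list recovery needs asymptotically at most
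\[
\tfrac12+(2-q-q^2)\big(\tau(\lambda)-\tfrac12\big)<\tau(\lambda)
\]
tests per item.

\paragraph{Comparison with the Madiman--Tetali bound.}
For matrices of constant row weight $k$, it is shown in \cite{AJM} that $H(\bY)\le ng_{\delta,k}(t/n)$. Here $g_{\delta,1}(T)=Th_1$, and for $k\ge2$
\[
g_{\delta,k}(T)=Tqh_{k-1}+\frac1k\Big(h_1-\rho H\Big(\frac\delta\rho\Big)\Big),\qquad\rho=\delta+q\,(1-q^{k-1})^{kT}.
\]
At $\delta=0.3$ and $t/n=3/4$, the quantization bound allows $0.7498$ bits per item and $g_{\delta,2}$ allows $0.7266$. The true maximum over all matrices is $0.6906$.

For mixed row weights, \cite[Section 2.6]{AJM} states that $H(\bY)\le n\max_kg_{\delta,k}(t/n)$. The derivation places the maximum of a concave function at a vertex of a simplex, and the inequality does not hold in general. At $\delta=0.37$ and $t/n=3/4$, disjoint singles and pairs give $0.7176$ bits per item, whereas $g_{\delta,1}=0.7130$ and $g_{\delta,2}=0.7067$. For $k\ge3$, the function $g_{\delta,k}$ is concave with $g_{\delta,k}(0)=0$ and $g_{\delta,k}(1/k)=h_k/k$, so $g_{\delta,k}(3/4)\le\frac34h_3<0.61$. The two main corollaries of \cite{AJM}, on individual testing and on the adaptivity gap, remain true. They follow from \cite{Ald}, and also from Corollary~\ref{cor:list} with $\lambda=0$.

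\section{Future Work / Implications}

The threshold $1-1/\sqrt2$ is exact, but the constant $0.29$ comes from our estimates. The statement that pools of at most two items suffice for all $n$ and $t$ fails when $q^2+q^3>1$, that is, for $\delta$ below about $0.2451$, because a triple is then more informative than a pair. We do not know what happens between these two values. Wherever pools of two items do suffice, Theorem~\ref{thm:pairs} gives the answer.

The tie at $\delta_0$ has an analogue at each prevalence where the quantization bound reduces to the counting bound. If $q^k=1/2$, two pools of size $k$ sharing one item have entropy $1+h_{k-1}$, exactly as do two disjoint pools of sizes $k$ and $k-1$. It would be interesting to know for which $k\ge3$ this tie marks the point where disjoint pools stop being optimal for $n/k<t<n/(k-1)$.

Finally, the induction in Section~\ref{sec:prices} relies on the class of designs being closed under deleting a test and under revealing an item. Threshold tests with arbitrary thresholds have the same closure property, so the method may give exact results for them as well.

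\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:num}}

On the range $0.29\le\delta<\ds$ we have
\[
0.618<q\le0.71,\qquad0.4959\le s<0.62,\qquad h_1\ge H(0.29)>0.8687 .
\]
Each quantity $x$ in the table below increases with $q$ and stays below $1/2$. So $H(x)$ is at most its value at $q=0.71$, which is rounded up in the last row.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|cccccccc|}
\hline
$x$&$q^3$&$q^5$&$\theta$&$\theta^2$&$\theta^3$&$q\theta$&$q\theta^2$&$q^2\theta$\\ \hline
$x$ at $q=0.71$&.35791&.18042&.41520&.17239&.07158&.29480&.12240&.20930\\
bound on $H(x)$&.941&.682&.980&.664&.372&.875&.537&.741\\ \hline
\end{tabular}
\end{center}

\paragraph{Part (i).}
If $\eta>0$, then $s<1/2$, so $\eta\le\frac12(0.875-0.8687)<0.0032$. Using $h_2\le1$,
\[
b>2(0.8687)-1-0.0032>0.734,\qquad a<1-0.8687+0.0032<0.135 .
\]
Also $a\ge h_2-\max\{h_1,u_2\}$. This is positive, because $h_2>h_1$ and the two tests of a cherry are dependent.

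\paragraph{Part (ii).}
We have $h_5\le0.682$ and $q^2\le0.5041$. The function $\delta q^2$ is unimodal and exceeds $0.145$ at both ends of the range, so $1-2\delta q^2<0.71$. From \eqref{eq:Phi} and the table,
\[
\Phi(2,2)\le1.96\,s(1-s)+0.664\,s^2=1.96\,s-1.296\,s^2<0.72,
\]
since this quadratic increases on $[0,0.62]$. Similarly,
\begin{align*}
\Phi(3,3)&\le2.94\,s(1-s)^2+1.992\,s^2(1-s)+0.372\,s^3\\
&=2.94\,s-3.888\,s^2+1.32\,s^3\ \le\ 2.94\,s-3.06\,s^2\ \le\ \frac{2.94^2}{4\cdot3.06}\ <\ 0.71 .
\end{align*}
In $\Phi(4,3)$ the four entropies are at most $1$, $0.875$, $0.537$ and $0.537$. For $N\sim\mathrm{Binomial}(3,s)$ with $s\ge0.4959$ we have $\Pr(N=0)\le0.129$ and $\Pr(N\le1)\le0.507$. Hence
\[
\Phi(4,3)\le0.537+0.338\cdot0.507+0.125\cdot0.129<0.73 .
\]
All six bounds are below $0.734$.

\paragraph{Part (iii).}
For $d\ge4$ the left side is negative. For $d=3$ the right side exceeds $0.4959^3\cdot0.8687>0.105$. If $\delta\ge0.3$, then $\eta=0$ and $b<h_1\le1$, so the left side is at most $0.1$. If $\delta\le0.3$, then $h_1<0.8813$ and $h_2\ge H(0.49)>0.9997$. Hence $b<1.7626-0.9997+0.0064<0.77$, and the left side is at most $0.13\cdot0.77<0.101$.

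\paragraph{Part (iv).}
Since $q^4<0.255<\delta<1/2$, we have $h_4<h_1$. The table gives $H(q\theta)\le h_1+0.007$ and $H(q\theta^2)\le h_1-0.331$. Therefore
\[
\Phi(3,2)\le h_1+0.007\cdot2s(1-s)-0.331\,s^2<h_1-0.077<h_1-a/2 .
\]
Next,
\begin{equation}\label{eq:phi31}
\Phi(3,1)\le(1-s)+0.741\,s\le1-0.259\cdot0.4959<0.872 .
\end{equation}
The sum $h_1+h_2$ is concave in $q$ on our range, because $h_1$ is concave and
\[
\frac{d^2h_2}{dq^2}=2\log_2\frac{1-q^2}{q^2}-\frac4{(1-q^2)\ln2}<2-4<0 .
\]
The sum exceeds $1.868$ at $\delta=0.29$ and exceeds $1.9$ at $\delta=\ds$. So
\begin{equation}\label{eq:mean}
(h_1+h_2)/2>0.934
\end{equation}
throughout. With \eqref{eq:phi31}, this completes (iv).

\paragraph{Part (v).}
If $\delta\ge0.3$, then $h_1>0.881$ and $h_3\le H(0.343)<0.928$. Both claims then follow from \eqref{eq:phi31} and \eqref{eq:mean}, since $\gamma>0$. If $\delta\le0.3$, then
\[
\gamma\ge\frac2{\ln2}\cdot\frac{0.29^2\cdot0.7^8}{1-0.7^4}>0.018 .
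\]
Hence $\Phi(3,1)-\gamma/2<0.863<h_1$ and $h_3-\gamma/2<0.932<(h_1+h_2)/2$. \qed

\end{document}
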